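# Online Allocation of Display Ads with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard $(1-1/e)$-competitive algorithms for display ads with free disposal price each advertiser by an exponential average of the impressions it holds. To update this price they store all of those impressions. We ask how much of this memory is necessary. Suppose the weights are integers up to $W$ and every positive delivery cap lies between $25/\varepsilon^2$ and $N$. We give a deterministic $(1-1/e-\varepsilon)$-competitive algorithm that uses $O(\varepsilon^{-1/2}\log^4(NW))$ bits per advertiser, under any number of nested smooth delivery constraints. We then show that $\Omega(\varepsilon^{-1/2})$ bits per advertiser are necessary, even with one cap per advertiser, once $N$, $W$ and the number of advertisers exceed fixed powers of $1/\varepsilon$. The lower bound covers all deterministic algorithms, and randomized algorithms against an adaptive adversary. Finally, for large caps, an algorithm that stores nothing beyond its dual solution has a ratio of at least $0.52-o(1)$.

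**Keywords:** Online Matching, Display Ads, Smooth Delivery, Space Complexity

## 1. INTRODUCTION

A display advertising contract can cover millions of impressions. Whenever a page is requested, the ad server decides which contract to serve, using some record of what each contract has received. If all eligible impressions are equally valuable, a counter is an adequate record. If their values differ, a good impression can displace a poor one from the set for which the advertiser pays. The worth of the next impression then depends on the weights of the earlier ones.

Feldman et al. [8] gave a $(1-1/e)$-competitive algorithm for this *free disposal* model with large capacities. Bhalgat, Feldman and Mirrokni [4] extended it to *smooth delivery*, in which a contract caps the delivery in every prefix of the campaign. They note that their optimal algorithm, smooth-exp, must store the assigned impressions, and partly for this reason they recommend smooth-avg, whose guarantee is $1/2$. As specified, even smooth-avg consults the stored weights, because each update removes the smallest one. This raises a question that, to our knowledge, has not been studied: *how much must an ad server remember in order to come within $\varepsilon$ of the optimal ratio?*

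**Our Results and Techniques.** Let the weights be integers in $[0,W]$. Let $B$ be the smallest positive cap and $N$ the largest cap. We prove three results.

1. *The dual variables alone beat $1/2$* (Theorem 3.1). The *smooth-sum* algorithm keeps two integers per active dual variable and has ratio at least $0.52-O(1/\sqrt B)$. With one cap per advertiser it needs a single counter.

2. *About $\varepsilon^{-1/2}$ bits suffice* (Theorem 3.2). If $B\ge 25/\varepsilon^2$, the deterministic *smooth-sketch* algorithm is $(1-1/e-\varepsilon)$-competitive with $O(\varepsilon^{-1/2}\log^4(NW))$ bits per advertiser. The bound does not depend on the number of impressions or of delivery constraints.

3. *About $\varepsilon^{-1/2}$ bits are necessary* (Theorem 4.1). Let $\varepsilon$ be small, and take $n\ge\varepsilon^{-3}$ advertisers, each with a single cap $N\ge\varepsilon^{-3}$, and $W\ge\varepsilon^{-1/2}$. Every deterministic $(1-1/e-\varepsilon)$-competitive algorithm needs $\Omega(n/\sqrt\varepsilon)$ bits. So does every randomized algorithm with this ratio against an adaptive adversary.

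When $N$ and $W$ are in this range and polynomial in $1/\varepsilon$, the deterministic memory requirement is therefore $\tilde\Theta(\varepsilon^{-1/2})$ bits per advertiser, with or without smooth delivery. With weights in $\{0,1\}$, a counter of $O(\log(1/\varepsilon))$ bits is enough [11], so edge weights raise the requirement exponentially. The obvious way to save space is to round weights and caps to powers of $1+\varepsilon$. It leaves $\tilde O(\varepsilon^{-1})$ counters in the algorithm of [8] and $\tilde O(\varepsilon^{-2})$ in smooth-exp. We do not settle the requirement for randomized algorithms against an oblivious adversary.

The difficulty in the upper bound is that smooth-exp has a separate set of impressions for each dual variable. We keep one sketch per advertiser and use it only to estimate the gain from each assignment. That estimate determines how much the dual variables may rise, and exponential averages appear only in the analysis. The error of the sketch grows with all the weight ever inserted, including weight later disposed of. We control it by showing that prices with a slight surplus keep the total assigned weight within a factor $O(\log(1/\varepsilon))$ of the weight that counts.

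The difficulty in the lower bound is that an allocation algorithm never has to answer questions about its past. Moreover, any constant fraction of welfare that the adversary gives away would hide a loss of $\varepsilon$. We plant $\Theta(\varepsilon^{-1/2})$ bits in the history of each advertiser while keeping the instance almost exactly tight for $1-1/e$. We then force the algorithm to serve advertisers whose exponential average is nearly the smallest. Its choices reveal a constant fraction of the planted bits.

**Related Work.** The ratio $1-1/e$ goes back to online matching [14], $b$-matching [11] and AdWords [16]. Its fractional version holds for polymatroid constraints [10] and for concave objectives with diminishing returns [18]. For small capacities, randomization beats $1/2$ [7]. These papers do not study how the ratio depends on memory.

We take the stack of merging dual variables from [4] and the primal-dual accounting from [5, 8]. The function $U$ of Section 2 is a discrete form of Patton's auxiliary objective [18]; see also [6]. Our algorithms need the positive caps to be large, whereas smooth-exp needs large increments. Batching small increments to this end is known from work on inventory replenishment [9, 12]. Both phases of our adversary build on the instances of [11, 14].

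Andoni et al. [2] proved a tight space bound of order $\varepsilon^{-1/2}$ for additive estimation of one-dimensional hinge losses. Our grouping of weights is a variant of theirs, combined with the merge-and-reduce method for quantiles [15, 17]. Their lower bound concerns sketches that must answer queries, and does not apply to allocation. Memory lower bounds for online decisions are known for balls and bins [1, 3]. Kapralov [13] showed that *exceeding* $1-1/e$ in streaming matching takes superlinear space. Our question concerns the cost of approaching that ratio from below.

**Organization.** Section 2 defines the model and collects facts about exponential averages. Section 3 presents the two algorithms and their analyses. Section 4 proves the lower bound.

## 2. PRELIMINARIES

We use the model of [4]. There are $n$ advertisers and $t$ consecutive time intervals. Advertiser $i$ has integer caps $0\le N(i,1)\le\dots\le N(i,t)\le N$, and $B$ is the smallest positive cap. Impression $j$ arrives with weights $w(i,j)\in\{0,\dots,W\}$ and is immediately assigned to at most one advertiser.

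A set of impressions is *feasible* for $i$ if, for every $k$, at most $N(i,k)$ of them come from the first $k$ intervals. The value $\mathrm{ALG}_i$ is the largest weight of a feasible subset of the impressions assigned to $i$. Let $\mathrm{ALG}=\sum_i\mathrm{ALG}_i$, and let $\mathrm{OPT}$ be the offline optimum. An algorithm is $\rho$-competitive if $\mathrm{ALG}\ge\rho\,\mathrm{OPT}$ on every input. For a randomized algorithm we take expectations on both sides. An *adaptive* adversary sees the earlier assignments before choosing each impression.

An algorithm *uses $M$ bits* if it is in one of at most $2^M$ states between impressions. It has free access to the caps, to $W$, to its random string, and to the index, interval and weights of the current impression. Its assignments go to a log that it cannot read. Its computation is unrestricted.

For a multiset $S$ of nonnegative numbers, let $w(S)$ be its sum and $T_x(S)$ the sum of its $x$ largest elements. Let $S\oplus w$ be the result of inserting $w$ and then deleting a smallest element. Then

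$$T_x(S\oplus w)=\max\{T_x(S),\,T_{x-1}(S)+w\}\qquad(1\le x\le |S|).\tag{1}$$

For a positive integer $q$, define

$$\alpha_q=1-(1+1/q)^{-q},\qquad c_r=\frac{(1+1/q)^{r-1}}{q\,((1+1/q)^q-1)}.$$

We have $\sum_{r=1}^q c_r=1$, and $1/(2q)\le c_r\le 2/q$ for $1\le r\le q$. Also $\alpha_q\ge1/2$ and $1-1/e-1/(eq)\le\alpha_q\le 1-1/e$. When $|S|=qd$ for a positive integer $d$, put

$$U(S)=\sum_{r=1}^q c_r\,T_{rd}(S),\qquad \delta(S)=\sum_{r=1}^q c_r\,\frac{T_{rd}(S)-T_{(r-1)d}(S)}{d}.$$

For $d=1$, $\delta(S)$ is the exponential average used in [4, 8].

**LEMMA 2.1.** *For multisets whose sizes are positive multiples of $q$:*

*(a) $U(S)+|S|\,\delta(S)=w(S)/\alpha_q$.*

*(b) $U(S\oplus w)-U(S)\ge w-\delta(S)$, with equality if $|S|=q$ and $w\ge\max S$.*

*(c) $U(S_1\cup S_2)\ge U(S_1)+U(S_2)$, where the union adds multiplicities.*

PROOF. Since $q(c_{r+1}-c_r)=c_r$, summation by parts gives $|S|\delta(S)=qc_qw(S)-\sum_{r<q}c_rT_{rd}(S)$. Adding $U(S)$ gives $(q+1)c_qw(S)=w(S)/\alpha_q$, which proves (a).

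By (1), $T_{rd}$ grows by at least $w$ minus the $(rd)$-th largest element of $S$. That element is at most $(T_{rd}-T_{(r-1)d})/d$. Both steps are equalities when $d=1$ and $w\ge\max S$. This proves (b).

Part (c) follows from $T_{x+y}(S_1\cup S_2)\ge T_x(S_1)+T_y(S_2)$. □

## 3. THE AD ALLOCATION ALGORITHMS

The two algorithms store their dual variables in the same way. Fix an integer $q\ge4$ with $q^2\le B$. During interval $k$, advertiser $i$ has $N'(i,k)=q\lfloor N(i,k)/q\rfloor$ open *slots*. Note that $N(i,k)\le(1+1/q)N'(i,k)$. A set of impressions *fits* a set of slots if the impressions can be placed in distinct slots, each open when its impression arrived. A set that fits the slots of $i$ is feasible for $i$.

The slots of an advertiser, in order of opening, are divided into consecutive *blocks*. A block has a size $s$, which is a multiple of $q$, and a *fund* $R$. The *price* of the block, and of each of its slots, is $R/s$. Merging adjacent blocks adds their sizes and their funds.

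Newly opened slots form a new last block with fund $0$. To *deposit* $x\ge0$, we add $x$ to the fund of the last block. Then, while its price exceeds that of its predecessor, we merge the two.

When impression $j$ arrives, advertiser $i$ *posts* the price $\beta_i(j)$ of its last block, or $\infty$ if it has no slots. Let

$$z_j=\max\Big\{0,\ \max_i\,\big(w(i,j)-\beta_i(j)\big)\Big\}.$$

If $z_j>0$, the impression goes to a maximizing advertiser, which then makes a deposit. The next fact is immediate from the merging rule.

**FACT 1.** *Block prices are nonincreasing from first to last. A deposit of $x$ made at posted price $\beta$ lowers the price of no slot. Every slot whose price rises ends at a price of at most $\beta+x/q$.*

For a slot $\ell$, let $p_\ell$ be the largest price its owner has posted since $\ell$ opened, initially $0$. The following is the weak duality bound of [4], adapted to rounded caps.

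**LEMMA 3.1.** $\ \mathrm{OPT}\le\sum_j z_j+(1+1/q)\sum_\ell p_\ell$.

PROOF. Let $O_i$ be the feasible set counted for $i$ in the optimum. Each $j\in O_i$ satisfies $w(i,j)\le z_j+\beta_i(j)$, with $\beta_i(j)$ finite. Fix $\theta\ge0$, and suppose the last $j\in O_i$ with $\beta_i(j)>\theta$ arrives in interval $k$. There are at most $N(i,k)$ such impressions, and all $N'(i,k)$ slots then open have $p_\ell>\theta$. Integrating over $\theta$ bounds $\sum_{j\in O_i}\beta_i(j)$ by $1+1/q$ times the sum of $p_\ell$ over the slots of $i$. Now sum over $i$. □

### 3.1 The Smooth-Sum Algorithm

Let $a=0.9$. An advertiser that receives weight $w$ deposits $aw'$, where $w'=w/(1-a/q)$. A block is thus described by its size and the total weight assigned to it. No individual weight is stored, and disposed weight is never subtracted.

**THEOREM 3.1.** *If $q\ge4$ and $B\ge q^2$, the smooth-sum algorithm is $(0.52-1/q)$-competitive.*

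PROOF. If an impression raises the price of a slot by $\Delta$, give that slot a mass $\Delta/(aw')$ of the impression. The masses of each assigned impression sum to $1$. By Fact 1, any price $y$ passed during this rise satisfies $y\le\beta+aw'/q=\beta+w'-w$. Hence $0<z_j\le w'-y$.

Fix a slot $\ell$ with final price $P$. Then $p_\ell\le P$. For $y\in(0,P)$, let $\omega(y)\ge y$ be the value $w'$ of the impression that raised the price through $y$. Then $\sum_jz_j+\sum_\ell p_\ell\le\sum_\ell u_\ell$, where

$$u_\ell=P+\frac1a\int_0^P\Big(1-\frac{y}{\omega(y)}\Big)dy .$$

Let the slot keep its heaviest unit of mass, and let $\theta$ be the smallest value of $\omega$ that it keeps. If its total mass is at most $1$, it keeps everything and we set $\theta=0$. The $\omega$-weight kept is

$$v_\ell=\theta+\frac1a\int_0^P\Big(1-\frac{\theta}{\omega(y)}\Big)^+dy .$$

The kept masses form a fractional matching of assigned impressions to slots open at their arrival. By integrality of bipartite matching, $\mathrm{ALG}\ge(1-a/q)\sum_\ell v_\ell$.

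We claim that $v_\ell\ge\nu u_\ell$ for $\nu=0.52$. We have

$$a(v_\ell-\nu u_\ell)=a\theta+\int_0^P(f(y)-\nu a)\,dy,\qquad f(y)=\Big(1-\frac\theta{\omega(y)}\Big)^+-\nu\Big(1-\frac y{\omega(y)}\Big).$$

As a function of $1/\omega\in[0,1/y]$, the expression $f$ is piecewise linear, with its only possible break at $1/\theta$. We check the endpoints and the break, using $1-\nu\ge\nu a$. This gives

$$f(y)-\nu a\ \ge\ \begin{cases}-\nu(1-y/\theta)-\nu a,&y\le\theta,\\ \min\{0,\ 1-\theta/y-\nu a\},&y>\theta.\end{cases}$$

These bounds are nonpositive, and their integral over $(0,\infty)$ is $\theta(\ln(1-\nu a)-\nu/2)$. Therefore

$$a(v_\ell-\nu u_\ell)\ge\theta\,(0.64+\ln 0.532)\ge0 .$$

By Lemma 3.1, the ratio is at least $0.52(1-a/q)/(1+1/q)\ge0.52-1/q$. □

### 3.2 The Smooth-Sketch Algorithm

Write $\alpha=\alpha_q$, and set

$$\gamma=\frac1\alpha+\frac3q,\qquad L=\lceil\log_2(NW)\rceil,\qquad \eta=\frac1{3qL\log_2q}.$$

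Besides its blocks, each advertiser keeps one *sketch* $X$. This is a multiset of integers in $[0,W]$ with as many elements as there are open slots.

> **Algorithm 1: One Iteration of Smooth-Sketch**
>
> 1. Each advertiser opens any slots now due, adds as many zeros to $X$, and compresses if necessary.
> 2. Prices are posted. If $z_j=0$, the impression is left unassigned and the iteration ends.
> 3. The chosen advertiser receives the impression, of weight $w$, and sets $X\leftarrow X\oplus w$. Let $g$ be the increase in $w(X)$.
> 4. It deposits $\gamma g-z_j$, rounded up to a multiple of $1/q$, and compresses if necessary.

Lemma 3.4 will show that every deposit is positive.

**Interpretation of the Algorithm.** The number $g$ estimates the gain in the primal. We allow the dual to grow by about $g/\alpha$. Of this amount, $z_j$ goes to the impression, and the rest raises the cheapest slots of the advertiser. The sketch does not record which block received which weight.

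**Compression.** A *record* is a value with a positive integer multiplicity. We store $X$ as a list of records, in which values may repeat. We also regard a block as a record whose value is its price and whose multiplicity is its size. The *mass* of a list is the sum of its values, counted with multiplicity.

**LEMMA 3.2.** *There is an integer $\kappa=O(\eta^{-1/2}\log(N/\eta))$ with the following property. Any nonincreasing list of nonnegative records, with total multiplicity at most $N$ and mass $V$, can be cut into at most $\kappa$ consecutive groups. In each group, the total multiplicity times the difference between the extreme values is at most $\eta V$.*

PROOF. Assume $V>0$, since otherwise one group suffices. Form maximal groups greedily, and extend each group except the last by the next record. An extended group with multiplicity $s$ and extreme values $v^+\ge v^-$ has $s(v^+-v^-)>\eta V$. In particular, $\eta V/N<v^+\le V$.

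Let $x$ be the total multiplicity of the list through the end of this extended group. Then $xv^-\le V$, so either $s>\sqrt\eta\,x$ or $v^+>(1+\sqrt\eta)v^-$. Thus, across the extended group, either the cumulative multiplicity grows or the value falls by a factor of at least $1+\sqrt\eta$. Alternate extended groups are disjoint, so each case occurs $O(\eta^{-1/2}\log(N/\eta))$ times. □

Every record and block has a *level*, initially $0$. A merge during a deposit keeps the larger of the two levels. Whenever some level contains at least $6\kappa$ records of $X$, or at least $6\kappa$ blocks, we group all of them by Lemma 3.2 and replace each group as follows.

- A group of records of $X$ is *spread*. While two of its elements lie strictly between its extreme values, move one unit of weight from the smaller to the larger, breaking ties arbitrarily. The result is stored in at most three records.
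- A group of blocks is *merged* into one block.

The replacements move up one level. Block levels remain nonincreasing from first to last, so the blocks of one level are consecutive. The merges are therefore well defined and preserve the order of prices.

For a multiset $S$ and $\theta\ge0$, let $F_S(\theta)=\sum_{v\in S}\max\{v,\theta\}$. Let $\pi$ be the multiset of the advertiser's slot prices.

**FACT 2.** *Compressing records of $X$ of mass $V$ preserves $w(X)$ and increases each $T_x(X)$ by an amount in $[0,\eta V]$. Compressing blocks of mass $V$ preserves the total fund and changes each $F_\pi(\theta)$ by at most $\eta V$.*

PROOF. Each group keeps its size and sum and stays within its range. Its contribution to $F(\theta)$ therefore changes only if $\theta$ is strictly inside that range, and then by at most $\eta V$. For each $\theta$ this happens in at most one group. By convexity, spreading does not decrease $F_X$. Finally, $T_x(X)=\min_{\theta\ge0}\big(F_X(\theta)-(|X|-x)\theta\big)$. □

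### 3.3 Analysis of the Smooth-Sketch Algorithm

**THEOREM 3.2.** *Let $0<\varepsilon\le1/2$ and $B\ge25/\varepsilon^2$. With $q=\lceil4/\varepsilon\rceil$, the smooth-sketch algorithm is $(1-1/e-\varepsilon)$-competitive and uses $O(\varepsilon^{-1/2}\log^4(NW))$ bits per advertiser.*

Fix an advertiser. We first show that the single sketch accounts fully for every suffix of the campaign.

**LEMMA 3.3.** *Consider a moment just before some slots open, when $|X|=s_0$ and $w(X)=A_0$. Suppose that $x$ impressions assigned since then, of total weight $\Sigma$, fit the slots opened since then. Then $T_{s_0+x}(X)\ge A_0+\Sigma$.*

PROOF. By (1) and Fact 2, no $T_y(X)$ ever decreases. When the $h$-th of these impressions arrives, $|X|\ge s_0+h$. By (1), the new value of $T_{s_0+h}(X)$ is at least the old value of $T_{s_0+h-1}(X)$ plus the weight of the impression. The claim follows by induction on $h$. □

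For the analysis only, attach to each block of size $s$ a multiset $S$ of size $s$ and three numbers $G,Z,Y$. When the block opens, $S$ consists of zeros and the three numbers are $0$. When weight $w$ is assigned at posted price $\beta$, update the last block, before any merge, in this order:

$$G\leftarrow G+g,\quad Z\leftarrow Z+(w-\beta),\quad Y\leftarrow Y+(\beta-\delta(S)),\quad S\leftarrow S\oplus w .$$

At every merge, add the numbers and take the union of the multisets. The impressions in $S$ always fit the slots of the block, because a new impression can take the slot of the element it displaces. By Lemma 2.1(b) and (c),

$$U(S)\ge Z+Y.\tag{2}$$

Let $\mu=\min X$. Apply Lemma 3.3 from the opening of the first slot of the last block. For that block, $G=w(X)-A_0$. Also $T_{s_0+x}(X)\le w(X)-\mu(s-x)$. Hence the last block satisfies

$$T_x(S)\le G-\mu(s-x)\qquad(0\le x\le s).\tag{3}$$

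In particular, $w(S)\le G$. This inequality survives merges, and only the last block receives impressions, so it holds for every block. Define the *surplus* of a block as $D=R/q+Y$.

**LEMMA 3.4.** *Every block satisfies $R/q\le D\le R-s\,\delta(S)$. The posted price is at least $\mu$, every assignment has $g\ge1$, and every deposit is positive.*

PROOF. We use induction over the assignments. Suppose that every earlier assignment was made at a price $\beta\ge\max\{\mu,\delta(S)\}$. Each of them had $g=w-\mu\ge w-\beta>0$. So $g\ge1$, the deposit was positive, and rounding added at most $g/q$ to it. Consequently every block has $Y\ge0$ and

$$\gamma G\le R+Z\le(1/\alpha+4/q)\,G\le3G.\tag{4}$$

By Lemma 2.1(a), (2) and (4),

$$s\,\delta(S)\le G/\alpha-Z-Y\le R-3G/q-Y\le R-D .$$

This proves the bounds on $D$. It also shows that the current price $\beta=R/s$ of the last block is at least $\delta(S)$.

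It remains to show $\beta\ge\mu$. By (3), $G-\mu s\ge0$ and $T_x(S)\le(G-\mu s)+\mu x$. By Lemma 2.1(a), the multiset of $s$ copies of $\mu$ has $U=\mu s(1/\alpha-1)$. Hence

$$Z\le U(S)\le(G-\mu s)+\mu s(1/\alpha-1),$$

and so

$$s\beta\ge G/\alpha-Z\ge(G-\mu s)(1/\alpha-1)+\mu s\ge\mu s .\qquad\square$$

Let $A$ be the final value of $w(X)$. Let $R^*$ and $Z^*$ be the final sums of $R$ and $Z$ over the blocks. The values $G$ sum to $A$, so (4) gives

$$R^*+Z^*\le(1/\alpha+4/q)A\le3A.\tag{5}$$

The next lemma bounds all the weight that passes through the sketch. Its proof uses the fact that the surplus compounds with every assignment but cannot exceed the fund.

**LEMMA 3.5.** *The total weight assigned to the advertiser is at most $3A\log_2q$.*

PROOF. Let $\phi(R,D)=R\log_2(qD/R)$, with $\phi(0,0)=0$. This function is nondecreasing in $D$. It is concave and homogeneous, hence superadditive. Let $\Phi$ be its sum over the blocks. Initially $\Phi=0$, and merges do not decrease $\Phi$. Since $D\le R$, at the end $\Phi\le R^*\log_2q$.

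Consider an assignment at price $\beta=R/s$ with deposit $x$. By Lemma 3.4, $Y$ grows by $\beta-\delta(S)\ge D/s$. Before any merge, the new potential of the block is at least

$$\phi\big(R+x,\ D(1+1/s)+x/q\big)\ge\phi\big(R,D(1+1/s)\big)+\phi(x,x/q)=\phi(R,D)+R\log_2(1+1/s).$$

Thus $\Phi$ grows by at least $R/s=\beta$. Each assigned weight equals $z_j+\beta$, so the total is at most $Z^*+R^*\log_2q$. Now apply (5). □

PROOF. (Theorem 3.2) We have $8\le q\le5/\varepsilon$, so $q^2\le B$.

*Memory.* Since $g\ge1$, there are at most $A\le NW$ assignments. There are at most $N$ openings. So at most $2NW$ records enter level $0$ of either structure. A compression removes at least $6\kappa$ records from one level and adds at most $3\kappa$ to the next. Merges during deposits increase the count at no level. The number of compressions therefore at least halves from each level to the next, and none occurs at level $L$ or above.

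Between impressions we store $O(L\kappa)=O(\sqrt q\log^3(NW))$ records and blocks. Funds are multiples of $1/q$ and are at most $3NW$, so each record or block takes $O(\log(NW))$ bits.

*Error in the sketch.* Let $X^*$ undergo the same openings and insertions as $X$, without compression. Its impressions fit the slots, so $w(X^*)\le\mathrm{ALG}_i$. By (1), openings and insertions do not increase $\max_{0\le x\le|X|}(T_x(X)-T_x(X^*))$. A compression of mass $V$ increases it by at most $\eta V$.

The mass compressed at a level is at most the mass that entered that level. By induction on the level, this is at most the total assigned weight. Lemma 3.5 now gives

$$A\le\mathrm{ALG}_i+\eta L\cdot3A\log_2q=\mathrm{ALG}_i+A/q.\tag{6}$$

*Error in the prices.* Let $p$ be the multiset of the current values $p_\ell$, and let $V^*$ be the total mass of block compressions so far. We claim that

$$F_p(\theta)\le F_\pi(\theta)+\eta V^*\qquad\text{for all }\theta\ge0 .$$

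Openings change both sides equally. Deposits preserve the claim by Fact 1, and compressions preserve it by Fact 2. Posting $\beta=\min\pi$ replaces $F_p(\theta)$ by $F_p(\max\{\theta,\beta\})$. This also preserves the claim, because $F_\pi(\max\{\theta,\beta\})=F_\pi(\theta)$.

The sum over blocks of fund times level never decreases, and it grows by $V$ at a compression of mass $V$. Hence $V^*\le LR^*$. Taking $\theta=0$ gives $\sum_\ell p_\ell\le(1+1/q)R^*$.

*The ratio.* Summing over advertisers and using Lemma 3.1, (5) and (6),

$$\mathrm{OPT}\le\frac{(1+1/q)^2\,(1/\alpha+4/q)}{1-1/q}\,\mathrm{ALG}.$$

The ratio is at least $\alpha-(3\alpha+4\alpha^2)/q\ge1-1/e-4/q$. □

## 4. THE MEMORY LOWER BOUND

We now show that the exponent $1/2$ in Theorem 3.2 cannot be improved, even with a single interval.

**THEOREM 4.1.** *There are constants $c,\varepsilon_0>0$ for which the following holds. Let $0<\varepsilon\le\varepsilon_0$, $n,N\ge\varepsilon^{-3}$ and $W\ge\varepsilon^{-1/2}$. Let $t=1$, with every cap equal to $N$. Every deterministic $(1-1/e-\varepsilon)$-competitive algorithm uses at least $cn/\sqrt\varepsilon$ bits. The same holds for randomized algorithms against an adaptive adversary.*

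Let $K=\lfloor\zeta/\sqrt\varepsilon\rfloor$, where $\zeta\le1/9$ is a small constant. We choose $\zeta$ first and then take $\varepsilon_0$ small enough that $K$ is large. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\zeta$. Note that $n,N\ge K^6$. The largest weight used will be $w^*=9K\le W$.

In this section we apply Lemma 2.1 with $q=N$ and write $\alpha=\alpha_N$. The *average* of an advertiser is $\delta(S)$, where $S$ consists of its $N$ largest weights, padded with zeros. The algorithm need not compute these averages.

Apart from padding, each impression has one positive weight for a nonempty set of *eligible* advertisers and weight $0$ for the others. We may assume that the algorithm always picks an eligible advertiser. Otherwise, redirect its output to the first eligible advertiser and leave its state transitions unchanged. This costs neither memory nor value.

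### 4.1 The Adversary

Set

$$g=\Big\lfloor\frac N{4K^3}\Big\rfloor,\qquad d=K^2g,\qquad N_0=N-4Kd .$$

Then $d=\Theta(N/K)$ and $0\le N_0<4K^3\le4d$.

For $b\in\{0,1\}^K$, the *history* $H(b)$ is a list of $N$ weights. It consists of $N_0$ zeros followed by $K$ *segments*. Segment $k$ contains $d$ copies of each of the following values, in this order:

$$8k-6+b_k,\qquad 8k-4-b_k,\qquad 8k-2-b_k,\qquad 8k+b_k .$$

The list is nondecreasing, and its entries are at most $8K+1$.

The adversary starts with an array $(b_{ik})\in\{0,1\}^{n\times K}$, with one row $b_i$ per advertiser. All advertisers are initially *active*. Once *retired*, an advertiser is never eligible again.

**Phase 1: planting the histories.** There are $4K^3$ rounds. A round delivers the next $g$ positive entries of $H(b_i)$ to every advertiser $i$ that remains active. These entries are equal and lie in one segment, say segment $k$.

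Split the active advertisers into two classes according to $b_{ik}$, and treat the nonempty classes in turn. For a class of size $a$ whose next weight is $w$, put $r=\lfloor ag/(N+g)\rfloor$. Send impressions of weight $w$. The eligible advertisers are the members of the class that have received fewer than $g$ impressions in this round. When exactly $r$ members remain eligible, stop and retire them.

At least $n(1+g/N)^{-4K^3}\ge n/e$ advertisers survive the phase, and survivor $i$ holds exactly $H(b_i)$. The phase uses at most $nN$ impressions. Pad it to exactly $nN$ with impressions of weight zero, so that the impression index carries no information afterwards.

**Phase 2: reading the histories.** Divide the survivors, in order of index and by a fixed rule, into *pools* of sizes between $K^3$ and $2K^3$. Treat the pools in turn.

A pool of size $p$ receives $p$ batches of $N$ impressions of weight $w^*$. All its active members are eligible. After each batch, retire an active member of the pool with the smallest average.

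Let $\lambda_h$ be the average of the member retired after batch $h$, and let $\lambda_0=0$. Averages never decrease, so $\lambda_0\le\lambda_1\le\dots\le\lambda_p$. For any impression $j$, let $\delta_j$ be the average of its recipient just before the assignment. If $j$ belongs to batch $h$, define its *excess* as

$$e_j=\delta_j-\lambda_{h-1}\ge0 .$$

Let $E$ be the total excess over all pools.

### 4.2 Analysis of the Adversary

The sign pattern $(+,-,-,+)$ makes a bit almost invisible in the average while its whole segment is held. The bit becomes visible when part of the segment has been disposed of.

Let $\psi(b,x)$ be the average obtained from $H(b)$ after $x$ insertions of $w^*$. Define the *reading zone* of segment $k$ as

$$I_k=\{N_0+4d(k-1)+y:\ y\in\mathbb Z,\ d/2\le y<d\}.$$

**LEMMA 4.1.** *(a) While one class is treated in a round of Phase 1, all averages of its members lie within $O(K^{-2})$ of a common nonnegative value.*

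*(b) For each $x\in I_k$ there is $\sigma(x)=\Omega(1/K)$, independent of $b$, such that*

$$\psi(b,x)=\psi(0,x)-b_k\,\sigma(x)\pm O(K^{-2}).$$

PROOF. All histories are nondecreasing, so we can rank their entries by position, independently of the bits. Suppose a whole segment occupies ranks $r,\dots,r+4d-1$, counted from the top. Put $u=(1+1/N)^d=1+O(1/K)$. The coefficient of the segment's bit in the average is

$$(c_r+\dots+c_{r+d-1})(1-u-u^2+u^3)=O(d/N)\cdot(u-1)^2(u+1)=O(K^{-3}).\tag{7}$$

Thus the bits of all whole segments together contribute $O(K^{-2})$.

At the start of a round, the holdings of the members of a class differ only in whole segments. One insertion changes an average by at most $c_Nw^*\le2w^*/N$. So $g$ insertions change it by $O(K^{-2})$. This proves (a).

For (b), write $x=N_0+4d(k-1)+y$. The segments before $k$ are gone, those after $k$ are whole, and segment $k$ has lost its first $y$ entries. Each lost entry contains the term $+b_k$. If we restored these entries at ranks $N+1,\dots,N+y$, with $c_r$ given by the same formula, then (7) would apply. The coefficient of $b_k$ is therefore $-\sigma(x)+O(K^{-3})$, where

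$$\sigma(x)=c_{N+1}+\dots+c_{N+y}\ge d/(4N).\qquad\square$$

Next we show that the algorithm loses welfare in proportion to its total excess.

**LEMMA 4.2.** *For every array and every run, there is an offline allocation of value $Q\le nNw^*$ such that*

$$\mathrm{ALG}/\alpha\le Q-E+O(nN/K^2).$$

PROOF. Each advertiser receives its positive weights in nondecreasing order. By Lemma 2.1(a) and the equality case of (b),

$$\mathrm{ALG}/\alpha=\sum_j(w_j-\delta_j)+N\sum_i\delta^{\mathrm{final}}_i.\tag{8}$$

Here $j$ ranges over the impressions with positive weight $w_j$, and $\delta_i^{\mathrm{final}}$ is the final average of $i$. We count the term of each advertiser when it retires.

Consider a class of size $a$ in a round of Phase 1, and suppose it receives $J$ impressions. Then

$$rN\le(a-r)g\le J\le ag,\qquad J-rN\le ag^2/N+N .$$

The $r$ retired members were eligible for all $J$ impressions. The offline allocation gives $N$ of these impressions to each of them and earns $rNw$. Let $\bar\delta$ be the common value in Lemma 4.1(a). The contribution of the class to (8) is at most

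$$J(w-\bar\delta)+rN\bar\delta+O(ag/K^2)\le rNw+(ag^2/N+N)\,w^*+O(ag/K^2).$$

There are at most $8K^3$ classes in all, and their values $ag$ sum to at most $nN$. Since $n\ge K^6$, the error terms sum to

$$O(ngK+K^4N+nN/K^2)=O(nN/K^2).$$

In Phase 2, the offline allocation gives each batch to the member retired after it. It earns $pNw^*$ from a pool of size $p$. The contribution of that pool to (8) is

$$\sum_{h=1}^pN(w^*-\lambda_{h-1})-\sum_je_j+N\sum_{h=1}^p\lambda_h=pNw^*-\sum_je_j+N\lambda_p .$$

There are at most $n/K^3$ pools and $\lambda_p\le w^*$, so the terms $N\lambda_p$ sum to $O(nN/K^2)$. □

Choose the array uniformly at random. Competitiveness and $\alpha\le1-1/e$ give $\mathbb E[\mathrm{ALG}]\ge(\alpha-\varepsilon)\,\mathbb E[Q]$. By Lemma 4.2,

$$\mathbb E[E]\le2\varepsilon nNw^*+O(nN/K^2)\le\xi\,\frac{nN}K,\qquad\text{where }\xi=18\zeta^2+O(1/K).$$

Our choice of constants makes $\xi$ as small as we wish. If the algorithm is randomized, fix a random string for which this bound holds on average over the array. Call an array *good* if $E\le2\xi nN/K$. By Markov's inequality, at least half of the arrays are good.

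Let $x_i$ be the number of impressions that advertiser $i$ receives in Phase 2. Call position $(i,k)$ *exposed* if $x_i\ge N_0+4dk$.

**LEMMA 4.3.** *A good array has at least $nK/12$ exposed positions.*

PROOF. We first show that every pool of size $p$ satisfies

$$\sum_i\min\{x_i,N\}+\frac8K\sum_je_j\ge\frac{pN}4,\tag{9}$$

where the sums run over the members and the impressions of the pool.

Consider the end of batch $h=\lceil p/2\rceil$, just before the retirement. At least $p/2$ members are active. If each of them has received at least $N/2$ impressions in this phase, (9) follows.

Otherwise, some active member still holds more than $N/2$ weights that are at most $8K+1$. Since $c_r\ge1/(2N)$, this gives $\lambda_h\le w^*-K/8$. There have been at least $pN/2$ impressions so far. Each of them either is among the first $N$ that its recipient gets in this phase, or has $\delta_j=w^*$ and hence $e_j\ge K/8$. Again (9) follows.

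Summing over pools gives $\sum_i\min\{x_i,N\}\ge nN/(4e)-8E/K$. Advertiser $i$ has at least $(K/N)\min\{x_i,N\}-2$ exposed positions. The total is at least $nK/(4e)-O(n)$, which exceeds $nK/12$ for large $K$. □

PROOF. (Theorem 4.1) Suppose the algorithm uses $M$ bits. To each good array we associate a message containing:

- the state of the algorithm at the end of Phase 1;
- the set of survivors;
- the order of retirement within each pool;
- every $\lambda_h$ of every pool, rounded to a multiple of $K^{-2}$.

Pools have at most $2K^3$ members, and $\lambda_h\le9K$. So the message has $M+O(n\log K)$ bits.

The message determines the whole input of Phase 2 and the state in which the algorithm begins that phase. A decoder can therefore replay the phase. It learns every assignment made in it, and hence the set of exposed positions.

Consider an exposed position $(i,k)$. For each $x\in I_k$, some impression $j$, in some batch $h$, goes to $i$ when $i$ has received exactly $x$ impressions in Phase 2. By Lemma 4.1(b),

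$$\lambda_{h-1}=\psi(0,x)-b_{ik}\,\sigma(x)-e_j\pm O(K^{-2}).$$

Let this impression vote $1$ if the rounded value of $\lambda_{h-1}$ is below $\psi(0,x)-\sigma(x)/2$, and vote $0$ otherwise. For large $K$, the vote differs from $b_{ik}$ only if $e_j\ge\sigma(x)/3=\Omega(1/K)$.

The decoder guesses $b_{ik}$ by majority vote. There are $|I_k|=\Omega(N/K)$ votes, so a wrong guess accounts for excess $\Omega(N/K^2)$. Different positions use different impressions. Since $E\le2\xi nN/K$, there are $O(\xi nK)$ wrong guesses. For small enough $\xi$ this is at most $nK/48$.

By Lemma 4.3, the message of a good array thus specifies at least $nK/12$ positions, together with guesses that are correct on at least three quarters of them. By Hoeffding's inequality, at most a fraction $e^{-nK/96}$ of all arrays agree this well with one fixed list of guesses. At least half of all arrays are good, so

$$2^{M+O(n\log K)}\ge\tfrac12\,e^{nK/96}.$$

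Hence $M=\Omega(nK)=\Omega(n/\sqrt\varepsilon)$. □

## 5. REFERENCES

[1] N. Alon, O. Gurel-Gurevich, and E. Lubetzky. Choice-memory tradeoff in allocations. *Annals of Applied Probability*, 20(4):1470–1511, 2010.

[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

[3] I. Benjamini and Y. Makarychev. Balanced allocation: Memory performance tradeoffs. *Annals of Applied Probability*, 22(4):1642–1649, 2012.

[4] A. Bhalgat, J. Feldman, and V. Mirrokni. Online allocation of display ads with smooth delivery. In *KDD*, 2012.

[5] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007.

[6] N. R. Devanur, Z. Huang, N. Korula, V. Mirrokni, and Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. In *ACM EC*, 2013.

[7] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam. Edge-weighted online bipartite matching. In *FOCS*, 2020.

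[8] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.

[9] Y. Feng, R. Niazadeh, and A. Saberi. Robustness of online inventory balancing to inventory shocks. arXiv:2511.16044, 2025.

[10] D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin. The online submodular assignment problem. In *FOCS*, 2024.

[11] B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233:319–325, 2000.

[12] S. Kang, Z. Liu, and R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812, 2025.

[13] M. Kapralov. Better bounds for matchings in the streaming model. In *SODA*, 2013.

[14] R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

[15] G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. In *SIGMOD*, 1998.

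[16] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

[17] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12:315–323, 1980.

[18] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.
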